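# Linear Bellman Completeness versus Discretization for Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether linear Bellman completeness describes a deterministic system more compactly than a discretization does. We answer negatively in two cases, at an inherent Bellman error $\varepsilon$ that need not shrink with the feature dimension $d$ or the horizon $H$.

First, suppose there are $K$ actions and the features have one linear head per action or, more generally, offer an outside option. If $\varepsilon\le 1/(64K^2)$, then after $O(\log d)$ steps the MDP is simulated, to within $O(\varepsilon)$ per step, by a tabular MDP with $d^3K^4$ states per layer. For a fixed initial state, this gives an oracle-efficient algorithm whose regret due to misspecification is $O(\varepsilon HT)$, with no factor of $d$.

Second, allow arbitrary features. We exhibit a stable $n$-dimensional Linear Quadratic Regulator (LQR), with an output bound that the optimal policy never violates, for which $\varepsilon\le10^{-6}$ forces $d\ge2^{\min\{n-2,H-3\}}$. Moreover, almost every stable LQR with bounded inputs needs $d=\Omega(\varepsilon^{-(n-1)/2})$ over long enough horizons. Our main technique uses the maximization in a deterministic Bellman backup to correct approximation errors.

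## 1 Introduction

Function approximation is meant to spare Reinforcement Learning (RL) the cost of discretizing a large state space. One of the best understood conditions under which it succeeds is linear Bellman completeness, which asks that backups of linear action-value functions be linear. Wu et al. (2025) gave an efficient algorithm for this setting under deterministic dynamics, and extended their guarantee to small inherent Bellman error. Later work weakened their oracle requirement (Mhammedi et al., 2026) and treated stochastic dynamics (Fan, 2026).

Much less is known about which deterministic systems satisfy the condition. The usual example is the LQR. However, Appendix E of Wu et al. establishes its completeness only on a cone of positive semidefinite parameters, whereas their algorithm adds Gaussian noise to the parameters and needs completeness for all of them. One could hope to close this gap by adding features and accepting a small error. This leads to our question:

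*For deterministic dynamics, when are approximately Bellman complete features more compact than a discretization?*

Approximation usually saves a great deal. With constant error, $d$ dimensions suffice to represent the indicators of exponentially many states, a fact behind the lower bounds of Du et al. (2020). Rank arguments for exact completeness therefore say little about the approximate case.

In this work, we show that the saving disappears in two basic situations.

- **Tabular collapse.** With one linear head per action, every deterministic MDP of small inherent Bellman error is close to a tabular MDP of polynomial size after its first $O(\log d)$ steps (Theorem 1). This yields an efficient learner that does not amplify the error by any function of $d$ (Theorem 2).
- **Lower bounds for the LQR.** With no restriction on the features, bounded LQRs require dimension exponential in the number of state variables (Theorems 3 and 4).

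The main idea is that the difference of two backups acts as a threshold gate. The accuracy of its output does not depend on the accuracy of its inputs, provided the inputs lie on the correct side of the threshold. A deterministic transition passes this output to the previous layer without averaging it. The linear class must therefore contain circuits of any depth that the horizon permits, all at the same accuracy, and counting their sign patterns bounds $d$ from below.

## 2 Related Works

**Algorithms under Linear Bellman Completeness.** Zanette et al. (2020) give a statistically efficient algorithm whose misspecification term carries a factor $\sqrt d$. Computationally efficient algorithms are known for few actions (Golowich and Moitra, 2024a), deterministic dynamics (Wu et al., 2025; Mhammedi et al., 2026), and bounded coefficients (Fan, 2026). These works take the features as given.

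**Structure of Complete Classes.** Chen and Jiang (2019) show that a piecewise constant class is complete exactly when its partition is a bisimulation. We derive the partition itself. Jin et al. (2020) relate closure under the evaluation operators of all policies to linear MDPs. Munos and Szepesvári (2008) make the inherent Bellman error small by enlarging the class, under smoothness of the transition kernel. Shang et al. (2026) characterize systems with exact Koopman linear embeddings, where no maximization is involved.

**Techniques.** At $\varepsilon=0$, the collapse is elementary and is close to the classical description of finite-dimensional vector lattices. Our contribution is a tolerance independent of $d$ and $H$, in the spirit of dimension-free stability theorems such as Kitaev's (2024). Recovering the features of a greedy action from differences of backups is due to Golowich and Moitra (2024a,b). Restoring signals with majority gates goes back to von Neumann (1956). The last step of Theorem 4 is Barron's (1993) lower bound for approximating ridge functions by a linear space.

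## 3 Preliminaries

A deterministic MDP has state sets $\mathcal S_1,\dots,\mathcal S_H$, an action set $\mathcal A$, and transitions $F_h:\mathcal S_h\times\mathcal A\to\mathcal S_{h+1}$. Observed rewards lie in $[0,1]$ and have means $r_h(s,a)$. Every element of $\mathcal S_1$ is a possible initial state. A state is *reachable* if some action sequence leads to it from $\mathcal S_1$.

The features $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^d$ are bounded. They may be discontinuous and may depend on $h$. We write $\mathcal F_h=\{\langle\theta,\phi_h\rangle:\theta\in\mathbb R^d\}$ and $\mathsf MQ(s)=\sup_aQ(s,a)$. Norms of functions, and distances between them, are in the supremum norm.

**Definition 1 (Inherent Bellman Error).** The features have *error at most* $\varepsilon$ if $\operatorname{dist}(r_h,\mathcal F_h)\le\varepsilon$ for all $h$, and

$$\operatorname{dist}\big((\mathsf MQ)\circ F_h,\ \mathcal F_h\big)\le\varepsilon\|Q\|\qquad\text{for all }h<H\text{ and }Q\in\mathcal F_{h+1}.$$

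This normalization follows Zanette et al. (2020). Definition 1 of Wu et al. is the case $\varepsilon=0$. Their Definition 3 omits the factor $\|Q\|$, so rescaling $Q$ shows that it makes the backups exactly linear and permits error only in the rewards. Both of their definitions thus imply ours.

### 3.1 Features with an Outside Option

The following assumption is used in Sections 4 and 5, but not in Section 6.

**Assumption 1 (Outside option).** There are $K\ge2$ actions and each $\mathcal F_h$ contains the constants. For every $Q\in\mathcal F_h$, action $a$ and real number $t$, there is $Q'\in\mathcal F_h$ with

$$\mathsf MQ'=\max\{Q(\cdot,a),t\},\qquad\|Q'\|\le3\max\{\|Q\|,|t|\}.$$

**Example 1 (One Head per Action).** Let $Q(s,a)=\langle\theta_a,\psi(s)\rangle$, where $\psi$ has a constant coordinate. This is the standard architecture for discrete actions. To obtain $Q'$, keep head $a$ and set the other heads to $t$.

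**Example 2 (Arbitrary Features and a Quit Action).** Suppose $\mathcal F_h$ contains the indicator of each action, and some action $a_0$ has features independent of the state. Shift the value of $a_0$ to $t$, or to $\max\{Q(\cdot,a_0),t\}$ if $a=a_0$. Lower all actions other than $a$ and $a_0$ by $2\max\{\|Q\|,|t|\}$.

Some assumption of this kind is needed for a general collapse.

**Example 3 (No Outside Option).** Let $x\in\{\pm1\}^n$, $a\in\{\pm1\}$, $F(x,a)=(a,x_1,\dots,x_{n-1})$ and $r=(1+x_n)/2$. The $n+2$ features $(1,a,x)$ are exactly complete. Yet any two of the $2^n$ states produce rewards that differ by one within $n$ steps.

## 4 Algorithm

We compare states by the pseudometric

$$\rho_h(s,\tilde s)=\max_a\ \max_{Q\in\mathcal F_h,\ \|Q\|\le1}|Q(s,a)-Q(\tilde s,a)|.$$

Evaluating $\rho_h$ takes $K$ linear optimizations over the convex set that Wu et al. call $\mathscr O(1)$. Their Assumption 6 supplies a separation oracle for this set. We count each evaluation of $\rho_h$ as one oracle call.

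The algorithm is for a fixed initial state $s_1$. It maintains a list $\mathcal N_h$ of *anchor* states at each layer. An *edge* is a pair in $\mathcal N_h\times\mathcal A$, and on its first traversal it is assigned a *head* in $\mathcal N_{h+1}$. An action sequence determines the edges $e_1=(s_1,a_1)$ and $e_{h+1}=(\operatorname{head}(e_h),a_{h+1})$. The *type* of step $h$ is $(e_{h-1},a_h)$, where $e_0$ is a dummy symbol.

**Algorithm 1: Optimism on an Anchor Graph**

*Require:* a confidence parameter $L$. Initialize $\mathcal N_1=\{s_1\}$ and all other lists as empty. In each episode:

1. Give each type seen $p\ge1$ times an index equal to its average observed reward plus $\sqrt{L/p}$.
2. Score an action sequence by the sum of its indices. From its first unseen type onward, give every step index $1$.
3. Find a sequence of maximum score by dynamic programming over edges, and play it.
4. When an edge at layer $h$ is first traversed, let its head be an anchor within distance $1/4$ of the observed next state. If there is none, add that state to $\mathcal N_{h+1}$ and make it the head.

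The algorithm does not need to know $\varepsilon$. It never revises a head, because rounding errors turn out not to accumulate.

## 5 Analysis

Throughout this section, Assumption 1 holds and the features have error at most $\varepsilon\le1/(64b^2)$ for some integer $b\ge2$. Define

$$k=2\lceil\log_b(d+1)\rceil+1,\qquad N=dK^k\le K^3d^{\,1+2\log_bK}.$$

Appendix B gives an overview of the proofs, and Appendix C gives the details.

### 5.1 Prelude: Collapse to a Tabular MDP

**Theorem 1 (Tabular Collapse).** *There is a deterministic MDP on layers $k+2,\dots,H$, with action set $\mathcal A$ and at most $NK$ states per layer, with the following property. Each reachable $s\in\mathcal S_{k+2}$ has a counterpart $\bar s$ such that, under every action sequence, the mean rewards from $s$ and from $\bar s$ differ by at most $39\varepsilon$ at every step. If the initial state is fixed, the same holds from layer $1$.*

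Taking $b=K$ gives at most $d^3K^4$ states. With two actions, error $1/256$ already forces a model with $16d^3$ states per layer, whatever the horizon. For fixed $K$, the exponent of $d$ can be taken arbitrarily close to one as $\varepsilon\to0$.

### 5.2 Exact Aggregation and Continuous Features

For time-invariant systems with a surjective action, such as a no-op or an invertible drift, the approximate hypothesis has an exact consequence.

**Corollary 1 (Exact State Aggregation).** *Suppose $H\ge2$, the MDP and features do not depend on $h$, and some action maps $\mathcal S$ onto itself. Then $\mathcal S$ splits into at most $d$ cells, and every action maps each cell into a single cell. Moreover, $\rho\le36\varepsilon$ within a cell and $\rho>1$ between cells.*

If $\mathcal S$ is connected and the features are continuous, there is only one cell. So if the reward of some action varies by $1/6$ over $\mathcal S$, continuous features with one head per action have error above $1/256$ *in every dimension*. This covers polynomial, Fourier, radial basis and neural features. Allowing features to depend on the layer helps only at exponential cost.

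**Corollary 2 (Continuous Features Force Short Memory).** *Suppose $\mathcal S_1$ is connected, and the transitions and features are continuous in the state. Under any fixed action sequence, the mean rewards from any two initial states differ by at most $39\varepsilon$ at every step $h\ge3\log_2d+6$.*

### 5.3 Learning without Error Amplification

**Theorem 2 (Regret Bound).** *For a fixed initial state, Algorithm 1 with $L=\log(2HNK^2T)$ has expected regret*

$$\mathrm{Reg}_T\le4HK\sqrt{NTL}+2H^2NK^2+78\,\varepsilon HT$$

*over $T$ episodes. It makes at most $HN^2K$ oracle calls and $\operatorname{poly}(N,K,H,T)$ arithmetic operations.*

For comparison, the terms linear in $T$ in Theorem 3 of Wu et al. are $\sqrt\varepsilon\,d^{3/2}H^{3/2}T+\varepsilon\gamma d^{3/2}HT$, where $\gamma$ is a separation parameter for the features. Theorem 2 removes $\gamma$, the square root and the dimension from these terms. Their result applies more broadly, to random initial states and infinite action sets, and does not require Assumption 1.

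## 6 Removing the Outside Option: Arbitrary Features for the LQR

Definition 1 needs bounded rewards, so an LQR must be truncated before the definition applies. We consider bounded outputs and bounded inputs. In both cases, $\mathcal S_h$ is the same set at every layer and the features are arbitrary. The proofs are in Appendix D.

### 6.1 Exponential Dimension at Constant Error

For $n\ge3$, consider the stable delay system

$$y_h=\tfrac14y_{h-1}+\tfrac12y_{h-n}+u_h,\qquad|y_h|\le1,$$

with cost $y_{h-1}^2+u_h^2$. The state is $x=(y_{h-1},\dots,y_{h-n})\in[-1,1]^n$, and we label an action by the output $y\in[-1,1]$ that it produces. With $w(x)=x_1/4+x_n/2$, the MDP is

$$F(x,y)=(y,x_1,\dots,x_{n-1}),\qquad r(x,y)=1-\tfrac15\big(x_1^2+(y-w(x))^2\big).\tag{1}$$

**Theorem 3 (Constant Error).** *Let $H\ge3$. In the MDP (1), every optimal action-value function is a quadratic polynomial. Nevertheless, any features with error at most $10^{-6}$ have*

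$$d\ge2^{\min\{n-2,\ H-3\}}.$$

*Indicators of grid cells achieve error $\varepsilon$ with $d=(O(1/\varepsilon))^{n+1}$.*

For $H>n$, the least dimension at error $10^{-6}$ is therefore $2^{\Theta(n)}$. Gridding is optimal up to the constant in the exponent, although $O(n^2)$ features represent $Q^\star$ exactly.

### 6.2 Almost Every LQR

Now let $F(x,u)=Ax+Bu$, where $u$ lies in the Euclidean unit ball. Let $\mathcal S\subset\mathbb R^n$ be a compact neighborhood of the origin that is mapped into itself by every action. Such a set exists whenever $A$ is stable. The cost is $c=x^\top P_0x+u^\top Ru$ with $P_0,R\succ0$, and the reward is $1-c/\max c$.

Put $W=BR^{-1}B^\top$. We call the system *irreducible* if $A$ is invertible and no proper subspace of the symmetric matrices contains $P_0$ and is closed under both $P\mapsto A^\top PA$ and $P\mapsto PWP$. By Lemma 6, this holds for almost every $(A,B)$. It also holds for every controllable single-input system with $\det A\ne0$ and $\operatorname{tr}A\ne0$.

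**Theorem 4 (Generic LQR).** *Let the system be irreducible, with $n\ge2$ and $H\ge n(n+1)/2+2$. There are $c_0,\varepsilon_0>0$, depending only on the system, such that any features with error at most $\varepsilon\in(0,\varepsilon_0]$ have*

$$d\ge c_0\,\varepsilon^{-(n-1)/2}.$$

*In particular, no finite-dimensional features are exactly complete.*

These theorems are consistent with completeness on the positive semidefinite cone, and they do not say that the LQR is hard to learn. They show that guarantees requiring completeness for all parameters cannot be applied to it in polynomial dimension.

## 7 Conclusion

Under deterministic dynamics, Bellman backups can correct approximation errors, which makes approximate completeness far more restrictive than approximate realizability. With an outside option it forces a small tabular model, and for the LQR it forces exponentially many features. We have not determined the best exponent of $d$ in Theorem 1, or how much transition noise the collapse tolerates.

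## References

- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
- N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640, 2024a.
- N. Golowich and A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686, 2024b.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
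- A. Kitaev. Almost-idempotent quantum channels and approximate C\*-algebras. Preprint, 2024.
- Z. Mhammedi, A. Rakhlin and N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
- R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
- X. Shang, M. Haseli, J. Cortés and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.
- R. Wu, A. Sekhari, A. Krishnamurthy and W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. *ICLR*, 2025. arXiv:2406.11810.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

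## A Table of Notation

| Symbol | Description |
|---|---|
| $\mathcal F_h$ | Linear class at layer $h$ |
| $\mathsf MQ$ | Supremum of $Q$ over actions |
| $\rho_h$ | Feature distance between states |
| $K$ | Number of actions |
| $b,\ k$ | Fan-in and depth of the circuits in Appendix C |
| $N$ | Bound $dK^k$ on the number of anchors per layer |

## B Proof Overview

Theorem 1 rests on two uses of a threshold gate. One gate turns a small difference between two next states into a large difference between their predecessors. Hence states within distance $1$ move to within distance $O(\varepsilon)$ in one step, and rounding to a coarse net is harmless. A circuit of $O(\log d)$ layers of gates realizes every sign pattern on $d+1$ well separated states, which is impossible. Hence the net is small.

The impossibility comes from the following fact, which we also use for Theorem 3.

**Fact 1.** *If a vector space realizes every strict sign pattern on $p$ linear functionals, then its dimension is at least $p$.*

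Otherwise the functionals satisfy a nontrivial linear relation, and a pattern matching the signs of its coefficients cannot occur.

In Theorem 3 there is no outside option, so we build a majority gate from the quadratic cost. Each backward step of the delay line exposes one more state variable, which the gate incorporates.

## C Full Proof for Section 5

Note that $\varepsilon\le1/256$. Call a set of states *separated* if its pairwise distances exceed $1/4$.

### C.1 Thresholds and Contraction

**Lemma 1 (Threshold gate).** *Let $Q\in\mathcal F_{h+1}$ with $\|Q\|\le m$, let $a$ be an action, and let $-m\le t_0<t_1\le m$. There is $\chi:\mathcal S_{h+1}\to[0,1]$, equal to $0$ where $Q(\cdot,a)\le t_0$ and to $1$ where $Q(\cdot,a)\ge t_1$, such that*

$$\operatorname{dist}(\chi\circ F_h,\mathcal F_h)\le\frac{6m\varepsilon}{t_1-t_0}.$$

**Proof.** Take

$$\chi=1+\frac{\max\{Q(\cdot,a),t_0\}-\max\{Q(\cdot,a),t_1\}}{t_1-t_0}.$$

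By Assumption 1 and Definition 1, each maximum, composed with $F_h$, is within $3m\varepsilon$ of $\mathcal F_h$. ∎

**Lemma 2 (Contraction).** *If $\rho_h(s,\tilde s)\le1$, then $\rho_{h+1}(F_h(s,a),F_h(\tilde s,a))\le36\varepsilon$ for every action $a$.*

**Proof.** Let $\delta>0$ be the latter distance. Apply Lemma 1 with $m=1$ to a function and action attaining it, using the two attained values as thresholds. We obtain $Q'\in\mathcal F_h$ within $\eta=6\varepsilon/\delta$ of $\chi\circ F_h$.

The function $2Q'-1$ has norm at most $1+2\eta$. Its values at $(s,a)$ and $(\tilde s,a)$ differ by at least $2-4\eta$. Since $\rho_h(s,\tilde s)\le1$, we get $2-4\eta\le1+2\eta$. Thus $\eta\ge1/6$. ∎

Since $r_h$ is within $\varepsilon$ of a member of $\mathcal F_h$ of norm at most $1+\varepsilon$, we also have

$$\rho_h(s,\tilde s)\le36\varepsilon\ \Longrightarrow\ |r_h(s,a)-r_h(\tilde s,a)|\le2\varepsilon+36\varepsilon(1+\varepsilon)\le39\varepsilon.\tag{2}$$

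### C.2 Counting Separated States

**Lemma 3 (Packing).** *Fix $h>k$ and actions $a_{h-k},\dots,a_{h-1}$. The image of $\mathcal S_{h-k}$ under these actions contains no separated set of $d+1$ states. Consequently, every separated set of reachable states at layer $h$ has size at most $N$.*

**Proof.** Suppose there are trajectories $(s^i_j)_{j=h-k}^h$, indexed by $i\in[d+1]$, that follow these actions and have separated endpoints. Let $\eta=1/(3b)$.

Say that a pair $(I,J)$ of disjoint index sets is *represented at layer $j$* if some $Q\in\mathcal F_j$ takes all its values in $[-\eta,1+\eta]$ and satisfies

$$Q(s^i_j,a_j)\ge1-\eta\quad(i\in I),\qquad Q(s^i_j,a_j)\le\eta\quad(i\in J).$$

Three rules hold.

*(i) Every pair $(\{i\},\{i'\})$ with $i\ne i'$ is represented at layer $h-1$.* Apply Lemma 1 to a unit-norm function and an action that distinguish the endpoints by more than $1/4$. The error is at most $24\varepsilon\le\eta$.

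*(ii) If $(I,J)$ is represented at a layer, so is $(J,I)$.* Replace $Q$ by $1-Q$.

*(iii) If $(I_1,J_1),\dots,(I_p,J_p)$ are represented at layer $j>h-k$, with $1\le p\le b$, then $(\bigcup_lI_l,\bigcap_lJ_l)$ is represented at layer $j-1$.* The sum of the representing functions is at least $1-b\eta=2/3$ on the union and at most $1/3$ on the intersection. Its norm is at most $b+1/3\le7b/6$. Lemma 1, with action $a_j$ and thresholds $1/3$ and $2/3$, has error at most $21b\varepsilon\le\eta$.

Let $\ell=\lceil\log_b(d+1)\rceil$. For each $i$, combine the pairs $(\{i'\},\{i\})$ over $i'\ne i$, using $\ell$ levels of rule (iii), and then apply rule (ii). This represents $(\{i\},[d+1]\setminus\{i\})$ at layer $h-1-\ell$.

Another $\ell$ levels represent $(I,[d+1]\setminus I)$ at layer $h-k$ for every nonempty $I$. The zero function handles $I=\emptyset$. Subtracting $1/2$ gives every sign pattern on $d+1$ evaluations, contradicting Fact 1.

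For the last statement, group the states by the last $k$ actions of a trajectory reaching them. ∎

With a fixed initial state, a layer $h\le k$ has at most $K^{k-1}\le N$ reachable states. The bound $N$ then holds at every layer.

### C.3 Proof of Theorem 1

For $h>k$, choose a maximal separated set $\mathcal N_h$ of reachable states. Map each reachable $s$ to some $\nu_h(s)\in\mathcal N_h$ within distance $1/4$. Define

$$\bar{\mathcal S}_{h+1}=F_h(\mathcal N_h\times\mathcal A),\qquad\bar F_h(\bar s,a)=F_h(\nu_h(\bar s),a),$$

and keep the original mean rewards. Each layer has at most $NK$ states.

By Lemma 2, every reachable state at layer $k+2$ is within $36\varepsilon$ of some state of $\bar{\mathcal S}_{k+2}$. If $\rho_h(s,\bar s)\le36\varepsilon$, then $\rho_h(s,\nu_h(\bar s))\le1$. Lemma 2 then gives

$$\rho_{h+1}\big(F_h(s,a),\bar F_h(\bar s,a)\big)\le36\varepsilon.$$

Induction and (2) prove the claim. For a fixed initial state, use the same construction at all layers, with $\bar{\mathcal S}_1=\{s_1\}$. ∎

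### C.4 Proofs of the Corollaries

Take $b=2$. A *chain* is a finite sequence of states with consecutive distances at most $1$.

**Lemma 4 (Chains shrink).** *Suppose $X\subseteq\mathcal S_h$ has no separated subset of size $d+1$. If two states are joined by a chain in $X$, then after any common sequence of at least $\lceil\log_7(2d)\rceil+1$ actions their distance is at most $36\varepsilon$.*

**Proof.** At most $d$ balls of radius $1/4$ cover $X$. A shortest chain has at most two points in each ball, so it has fewer than $2d$ links.

By Lemma 2, an action shrinks every link to length at most $36\varepsilon\le1/7$. Merging links in groups of seven turns a chain with $p$ links into one with at most $\lceil p/7\rceil$ links. Once a single link remains, apply Lemma 2 at each further step. ∎

**Proof of Corollary 1.** By time invariance, we may extend the horizon arbitrarily. Let $G$ be the surjective transition map. Lemma 3, applied to $k$ repetitions of that action, shows that every separated subset of $\mathcal S$ has size at most $d$.

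Let the cells be the classes of states joined by chains. States in distinct cells are more than distance $1$ apart, so there are at most $d$ cells. By Lemma 2, each action maps a cell into a cell.

Since $G$ is surjective and there are finitely many cells, $G$ permutes the cells and maps each onto a cell. Every cell is therefore the image of a cell under an arbitrarily high power of $G$. Lemma 4 bounds its diameter. ∎

**Proof of Corollary 2.** Let $X$ be the image of $\mathcal S_1$ under the first $k$ actions. It is connected. The pseudometric $\rho_{k+1}$ is continuous because $\mathcal F_{k+1}$ is a finite-dimensional space of continuous functions. The chain classes of $X$ are thus relatively open, so there is only one.

Apply Lemma 3, Lemma 4 and (2). The conclusion holds from step $k+2+\lceil\log_7(2d)\rceil$, which is at most $3\log_2d+6$. ∎

### C.5 Proof of Theorem 2

Anchors are reachable and separated, so each layer has at most $N$ anchors and $NK^2$ types. This gives the computational bounds.

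Consider any action sequence, played or not, for as long as its edges have heads. We claim that its state stays within $1/2$ of its current anchor. This is true at layer $1$. If it is true at layer $h$, two trajectories using the same edge $e_h$ are within distance $1$, so their next states are within $36\varepsilon$. Comparing with the trajectory that first traversed $e_h$ puts the next state within $1/4+36\varepsilon\le1/2$ of the head.

This proves the claim. Together with (2), it also shows that two steps of the same type have mean rewards within $39\varepsilon$.

Label anchors in order of creation, and apply the Azuma–Hoeffding inequality to each type and each count $p\le T$. With probability at least $1-1/T$, all the averages of reward noise have absolute value at most $\sqrt{L/p}$.

On this event, an optimal sequence has score at least $V^\star-39\varepsilon H$. If the played sequence has only previously seen types, with counts $p_1,\dots,p_H$, its score exceeds its value by at most $39\varepsilon H+2\sum_h\sqrt{L/p_h}$. The regret of that episode is therefore at most

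$$78\varepsilon H+2\sum_h\sqrt{L/p_h}.$$

By Cauchy–Schwarz, the last terms sum over episodes to at most $4H\sqrt{NK^2TL}$. At most $HNK^2$ episodes contain an unseen type, and each costs at most $H$. The failure event contributes at most $H$. ∎

## D Full Proof for Section 6

### D.1 Proof of Theorem 3

**The optimal values are quadratic.** Remove the output constraint, and minimize the remaining cost from a state in $[-1,1]^n$. This cost is strictly convex in the future outputs. Its stationarity conditions are $u_H=0$ and

$$y_j+u_j-\tfrac14u_{j+1}-\tfrac12u_{j+n}=0\qquad(j<H),$$

where terms beyond the horizon are omitted.

Expand each $u$ in terms of outputs. For $j<H$, the coefficient of $y_j$ is at least $2$, and the other coefficients have total absolute value at most $7/4$. For $j=H$, the corresponding numbers are $1$ and $3/4$. The future output of largest magnitude therefore cannot exceed $1$ in absolute value. Hence the unconstrained optimum is feasible, and the optimal values are the quadratic LQR values.

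**Upper bound.** Divide $[-1,1]$ into intervals of length at most $\varepsilon/2$, and use the indicators of the product cells of $(x,y)$. Backups of cellwise constant functions are cellwise constant. The reward is $2$-Lipschitz in the maximum norm, so it is approximated within $\varepsilon$.

**Lower bound.** Set $\varepsilon=10^{-6}$. We write $f=g\pm\eta$ for $|f-g|\le\eta$.

Choose $q_h\in\mathcal F_h$ with $q_h=r\pm\varepsilon$. Since $(\mathsf Mr)\circ F=1-y^2/5$, backing up $q_{h+1}$ gives $p_h\in\mathcal F_h$ with $p_h=1-y^2/5\pm3\varepsilon$ for $h<H$. Define $\Pi_h=-500p_h$ and $C_h=\frac52(q_h-p_h)$. With $g(x)=(x_1^2+w(x)^2)/2$, we have

$$\Pi_h=100y^2-500\pm1500\varepsilon,\qquad C_h=y\,w(x)-g(x)\pm10\varepsilon.$$

Also $\|\Pi_h\|\le501$ and $\|C_h\|\le2$.

For a function $G$ on $\{\pm1\}^j$, say that $Q\in\mathcal F_{H-1-j}$ *encodes $G$ with error $\eta$* if, for some function $\kappa$,

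$$Q(x,y)=y\,G(x_{n-j},\dots,x_{n-1})+\kappa(x)\pm\eta$$

for all $y$ and all $x$ whose displayed coordinates are $\pm1$. Call $G$ *encodable* if it has an encoding of error $1/20$ and norm at most $25$. If $G$ is encodable, so is $-G$. For $j=0$, the constant $0$ is encodable.

**Lemma 5 (Majority gate).** *Let $0\le j\le\min\{n-2,H-3\}$ and $\sigma\in\{\pm1\}$. Let $G_1,G_2$ be encodable functions on $\{\pm1\}^j$, either both $\pm1$-valued or both zero. Then*

$$\mu(z,\zeta)=\operatorname{sgn}\big(G_1(z)+G_2(z)+\sigma\zeta\big)$$

*has an encoding of error $0.012$ and norm at most $8.01$.*

**Proof.** Put $h=H-1-j$, and let $Q_1,Q_2$ be the encodings. For $t\in\{1,2\}$, define

$$Q^t=\Pi_h+Q_1+Q_2+t\sigma C_h,\qquad D=\sigma(\mathsf MQ^2-\mathsf MQ^1).$$

Then $\|Q^t\|\le555$ and $\|D\|\le\|C_h\|\le2$.

Fix $x$ with $(z,\zeta)=(x_{n-j},\dots,x_n)\in\{\pm1\}^{j+1}$. Then $w=w(x)$ has sign $\zeta$, and $1/4\le|w|\le3/4$. Hence $m_t=G_1(z)+G_2(z)+t\sigma w$ has sign $\mu=\mu(z,\zeta)$ and magnitude at least $1/4$.

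Up to a term independent of $y$,

$$Q^t(x,y)=100y^2+m_ty\pm0.102.$$

Let $y^t$ come within $\varepsilon$ of maximizing $Q^t(x,\cdot)$. Comparison with $y=\mu$ gives

$$100\big(1-(y^t)^2\big)+\tfrac14(1-\mu y^t)\le0.21.$$

Thus $y^t$ has sign $\mu$, and $|y^t-\mu|\le0.0021$. Moreover,

$$\sigma C_h(x,y^1)-\varepsilon\le\mathsf MQ^2(x)-\mathsf MQ^1(x)\le\sigma C_h(x,y^2)+\varepsilon.$$

It follows that $D(x)=\mu w(x)-g(x)\pm0.0016$.

By Definition 1, some $Z\in\mathcal F_{h-1}$ is within $1110\varepsilon$ of $D\circ F$. So $\|Z\|\le2.002$, and $Z=(\mu w-g)\circ F\pm0.003$ whenever the last $j+1$ coordinates of the next state are $\pm1$.

Repeat the construction with $(-G_1,-G_2,-\sigma)$ to obtain $Z^-$, for which $\mu$ is replaced by $-\mu$. On the same set,

$$2(Z-Z^-)=(4\mu w)\circ F\pm0.012.$$

Since $j\le n-2$, the arguments of $\mu\circ F$ are $x_{n-j-1},\dots,x_{n-1}$ and do not involve $y$. Also $4w(F(x,y))=y+2x_{n-1}$. Hence $2(Z-Z^-)$ is the required encoding. ∎

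We now show that every odd function $G:\{\pm1\}^j\to\{\pm1\}$ is encodable for $1\le j\le j^\star:=\min\{n-1,H-2\}$. Here odd means $G(-z)=-G(z)$. Lemma 5 with zero inputs gives the case $j=1$.

For the inductive step, write an odd function of $j+1$ variables as

$$G(z,\zeta)=G^{\rm o}(z)+\zeta G^{\rm e}(z).$$

The function $G^{\rm o}$ is odd and $G^{\rm e}$ is even. At each $z$, one of them is zero and the other is $\pm1$.

Let $G_1$ equal $G^{\rm o}$ where this is nonzero, and $z_1$ elsewhere. Obtain $G_2$ by negating $G_1$ on $\{G^{\rm e}=1\}$, and $G_3$ by negating $G_1$ on $\{G^{\rm e}=-1\}$. All three functions are odd, hence encodable. Checking the three values of $G^{\rm e}$ shows that

$$G=\operatorname{sgn}(G_1+G_2+\zeta)+\operatorname{sgn}(G_1+G_3-\zeta)-\operatorname{sgn}(G_1+G_1+\zeta).$$

By Lemma 5, $G$ has an encoding of error $0.036\le1/20$ and norm at most $24.03\le25$. This completes the induction.

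Finally, choose one $z$ from each antipodal pair in $\{\pm1\}^{j^\star}$, and a state $x^z$ carrying $z$ in the encoded coordinates. An odd function can take arbitrary signs at these $2^{j^\star-1}$ points, and its encoding satisfies

$$Q(x^z,1)-Q(x^z,-1)=2G(z)\pm0.1.$$

Fact 1 gives $d\ge2^{j^\star-1}$. ∎

### D.2 Proof of Theorem 4

Constants in this proof may depend on the system and on the fixed functions considered, but not on the features or on $\varepsilon\le1$.

Call $f:\mathcal S\to\mathbb R$ *available at layer $h$* if $(f+\kappa)\circ F$ is within $O(\varepsilon)$ of $\mathcal F_{h-1}$ for some constant $\kappa=O(1)$. Linear combinations of available functions are available.

If $f$ is available at layer $h+1$, where $2\le h\le H$, then for any fixed $t$,

$$\mathsf M(-tc+f\circ F)\text{ is available at layer }h.\tag{3}$$

Indeed, up to a bounded constant, the argument of $\mathsf M$ is within $O(\varepsilon)$ of a member of $\mathcal F_h$ of norm $O(1)$. Since $\mathsf M$ is nonexpansive, (3) follows from Definition 1.

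**Step 1: All quadratic forms are available.** Choose $\delta>0$ so that, whenever $\|P\|\le\delta$, the function $c(x,u)+F(x,u)^\top PF(x,u)$ is strictly convex in $u$ and has its unconstrained minimizer in the unit ball for all $x\in\mathcal S$. The minimum is then $x^\top\mathcal R(P)x$, where

$$\mathcal R(P)=P_0+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA.$$

Set $\mathcal J_0=\{0\}$ and $\mathcal J_{j+1}=\operatorname{span}\{\mathcal R(P):P\in\mathcal J_j,\ \|P\|\le\delta\}$. By (3), the forms with matrices in $\mathcal J_j$ are available at layers $2,\dots,H+1-j$.

These spaces increase, so they stabilize at some $\mathcal J$ within $n(n+1)/2$ steps. The expansion

$$\mathcal R(tP)=P_0+tA^\top PA-t^2A^\top PWPA+O(t^3)$$

shows that $\mathcal J$ contains $P_0$ and is closed under $P\mapsto A^\top PA$ and $P\mapsto A^\top PWPA$. The first map is injective, hence a bijection of $\mathcal J$. So $\mathcal J$ is also closed under $P\mapsto PWP$. By irreducibility, all quadratic forms are available at layers $2$ and $3$, uniformly over bounded sets of matrices.

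**Step 2: Ridge functions are available.** For any vector $\lambda$,

$$\max_{\|u\|_2\le1}\big(\lambda^\top F(x,u)\big)^2=(\lambda^\top Ax)^2+2\|B^\top\lambda\|_2\,|\lambda^\top Ax|+\|B^\top\lambda\|_2^2.$$

Irreducibility forces $B\ne0$ or, if $B=0$, makes the orbit of $P_0$ span all symmetric matrices. As part of the meaning of an LQR, we take $B\neq 0$, so that the input acts on the state. By (3), the function $|v^\top x|$ is then available at layer $2$, uniformly for $v$ in a neighborhood of some $v_0\ne0$.

Restrict $\mathcal F_1$ to the pairs $(A^{-1}\xi,0)$ with $\xi$ near the origin. Up to additive constants, the resulting space approximates every such $|v^\top\xi|$ within $O(\varepsilon)$.

Choose linear coordinates in which $v_0$ is the first basis vector, and let the neighborhood contain $\{v:\|v-v_0\|_\infty\le\beta\}$ with $0<\beta\le1$. Fix $\xi_n=\tau>0$ small, and write $\xi',v'$ for the first $n-1$ coordinates. Restrict $\xi'$ to a cube $[0,\omega]^{n-1}$ so small that $|v'^\top\xi'|\le\beta\tau$ for all these $v$.

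Adding the affine functions of $\xi'$ gives a space $\mathcal G$ of dimension at most $d+n$. It approximates $|v'^\top\xi'-t|$ within $O(\varepsilon)$ for all $|t|\le\beta\tau$. On $[-\beta\tau,\beta\tau]$, a twice continuously differentiable function $f(p)$ differs by an affine function from

$$\frac12\int_{-\beta\tau}^{\beta\tau}f''(t)\,|p-t|\,dt.$$

Hence $f(v'^\top\xi')$ is within $O(\varepsilon\|f''\|)$ of $\mathcal G$.

**Step 3: Counting frequencies.** For an integer $q$, consider the functions $\cos(2\pi\nu^\top\xi'/\omega)$ with

$$\nu\in\mathbb Z^{n-1},\qquad q/2\le\nu_1\le q,\qquad|\nu_i|\le\beta q/2\quad(i>1).$$

There are $\Omega(q^{n-1})$ of them. Taking $v'=\nu/\nu_1$ shows that each is within $O(q^2\varepsilon)$ of $\mathcal G$. Choose $q=\Theta(\varepsilon^{-1/2})$ so that this error is at most $1/2$.

On the periodic grid with $4q$ points per side, these functions are orthogonal and have mean square $1/2$. The orthogonal projection onto the restriction of $\mathcal G$ retains at least half of each squared norm. Taking the trace of the projection gives $d+n=\Omega(q^{n-1})$, which proves the theorem for small $\varepsilon$. ∎

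## E Supporting Lemmas

**Lemma 6 (Irreducibility).** *Fix $P_0,R\succ0$. A controllable single-input system with $\det A\ne0$ and $\operatorname{tr}A\ne0$ is irreducible. For any number of inputs, Lebesgue almost every $(A,B)$ is irreducible.*

**Proof.** Let $\mathcal J$ be the smallest subspace that contains $P_0$ and has the two closure properties. In the single-input case, write $W=v_0v_0^\top$ and $v_j=A^jv_0$. Any $n$ consecutive vectors $v_j$ form a basis. Change coordinates so that $\sum_{j<n}v_jv_j^\top=I$.

The map $P\mapsto A^\top PA$ is a bijection of $\mathcal J$. Conjugating $P\mapsto PWP$ by its powers shows that $\mathcal J$ is closed under $P\mapsto Pv_jv_j^\top P$ for every $j\ge0$. Summing over $j<n$ gives closure under squaring, and hence under $(P,P')\mapsto PP'+P'P$.

Thus $\mathcal J$ contains all positive powers of $P_0$. By the Cayley–Hamilton theorem it contains $I$, and therefore every $v_jv_j^\top$.

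Let $U$ be a maximal subspace containing $v_{n-1}$ such that $vv^\top\in\mathcal J$ for all $v\in U$. If $v\in U$ and $v^\top v_j\ne0$, the symmetrized product of $vv^\top$ and $v_jv_j^\top$ shows that $vv_j^\top+v_jv^\top\in\mathcal J$. Unless $v_j\perp U$, such vectors $v$ span $U$, and maximality then gives $v_j\in U$. So each $v_j$ lies in $U$ or in $U^\perp$.

The Cayley–Hamilton theorem expresses $v_{j+n}$ in the basis $v_j,\dots,v_{j+n-1}$, with coefficient $\operatorname{tr}A\ne0$ on the last vector. If $v_{j+n-1}\in U$ and $v_{j+n}\perp U$, projecting this identity onto $U$ gives a nontrivial relation among basis vectors, which is impossible. By induction, $v_j\in U$ for all $j\ge n-1$. Hence $U=\mathbb R^n$, and $\mathcal J$ contains every symmetric matrix.

For any number of inputs, $\mathcal J$ is spanned by countably many matrices whose entries are polynomials in $(A,B)$. The single-input case, with the other columns of $B$ set to zero, shows that one of the corresponding full-size determinants is a nonzero polynomial. Its zero set, and the set where $\det A=0$, have measure zero. ∎
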